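# Solving the Lagrangean dual over a matroid with subquadratically many rank queries

Claude

*Autonomous unpublished manuscript*

We consider linear optimization over the polytope of an $n$-element matroid, given by a rank oracle, subject to $m\le n$ arbitrary linear side constraints. Cutting plane methods solve the Lagrangean dual with about $m$ runs of the greedy algorithm, that is, with about $nm$ rank queries in the worst case. We give a randomized algorithm that makes $(nm^{4/5}+mn^{12/13})L^{O(1)}$ queries in expectation. Here $L\ge\log_2 n$, the data and the multipliers are bounded by $2^L$, and the permitted error is $2^{-L}$. In particular, $n^{25/13}L^{O(1)}$ queries suffice to maximize any known concave $2^L$-Lipschitz function over a matroid polytope to this accuracy. The same bound holds for the LP relaxation of the weighted intersection of any fixed number of matroids. These are bounds on query complexity. The computation between queries is unrestricted, and we do not claim a polynomial running time.

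*Key words:* Lagrangean relaxation, matroid, rank oracle, cutting plane method, query complexity.

## 1. Introduction

Many relaxations in combinatorial optimization consist of a matroid and some complicating constraints. The bound of Held and Karp [8] is the classical example. Bertsimas and Orlin [2] showed that an effective way to solve such problems is to apply Vaidya's cutting plane algorithm [19] to the multipliers. With $m$ side constraints, this takes about $m$ calls to the greedy algorithm per bit of accuracy. By cost splitting they extended the method to the intersection of several matroids or polymatroids.

For a matroid with $n$ elements this amounts to $\tilde O(nm)$ rank queries, and to $\tilde O(n^2)$ for the intersection of three matroids. Throughout, $\tilde O$ hides a fixed power of the precision parameter $L\ge\log_2 n$. Lee, Sidford and Wong [11] greatly reduced the arithmetic in the method. Dong, Jiang, Lee, Padmanabhan and Ye [6] reduced the number of calls when the dual function is a sum of terms with few variables each. For a fixed number of matroids of large rank, both still make a quadratic number of queries.

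The quadratic bound has been beaten for the intersection of two matroids. See Chakrabarty et al. [5] for rank queries, Blikstad et al. [3] for independence queries, and Tu [18] for the weighted problem. These algorithms rely on augmenting paths and on integrality, and neither survives general side constraints. The LP relaxation for three partition matroids is already as hard as general linear programming [16]. For arbitrary side constraints we know of no previous subquadratic bound, even with unlimited computation.

In this paper we show that one greedy run per side constraint is not necessary. We solve the Lagrangean dual, and recover a primal solution, with

$$\tilde O\big(nm^{4/5}+mn^{12/13}\big)$$

expected rank queries. For every $m\le n$ this is $\tilde O(nm^{12/13})$.

Three qualifications should be kept in mind. First, only queries are counted, as in the $O(n^2\log n)$ query bound of Jiang [10] for submodular function minimization. Second, the gain is polynomial when $L$ is polylogarithmic, which includes every inverse polynomial accuracy, whereas an exact solution may require a much larger $L$. Third, the comparison is in the worst case over matroids. For a matroid of small rank $r$, the greedy algorithm needs only $O(r\log n)$ queries and the classical method may be better.

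The algorithm rests on two ideas. The first is to keep several optimal bases for random perturbations of the current multipliers. Either a cut can be obtained from many of these bases by a few exchanges, or the multipliers can be improved substantially. The second idea lets us find those exchanges without examining every element. We use a new center for the cutting plane method, at which almost all differences of weights remain stable over many cuts. Information about the matroid can then be reused for a long time.

We borrow the alternation of cuts and descent steps from bundle and level methods [12]. We also use randomized smoothing [7], the entropic barrier [4], ball growing [1], and the detection of exchanges by binary search [5, 15].

Section 2 develops the algorithm and Section 3 gives applications. Section 4 lists what remains open.

## 2. The theoretical development of the method

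### 2.1. The problem and its level form

Let $M$ be a matroid on a set $E$ of $n$ elements, with rank function $r$. Let $f(w)=\max_B w(B)$, where $B$ ranges over the bases. Consider the problem

$$(\mathrm D)\qquad \text{Min } h(y)=f(w(y))+\psi(y)\quad\text{subject to } y\in Q=[-1,1]^m .$$

Here $1\le m\le n$, the map $w:Q\to[-1,1]^E$ is affine, and $\psi$ is convex and $2^L$-Lipschitz in the maximum norm, where $L\ge\max(2,\log_2 n)$. The algorithm knows $w$ and $\psi$ and learns about $M$ only through rank queries. It may perform arbitrary computations on real numbers between queries.

For a set $\mathcal B$ of bases, put
$$h_{\mathcal B}(y)=\max_{B\in\mathcal B}w(y)(B)+\psi(y)\le h(y).$$
We seek a point $y$ and a set $\mathcal B$ with

$$h(y)\le \min_Q h_{\mathcal B}+2^{-L}. \tag{1}$$

Let $\eta=2^{-L-4}$. We perturb $w$, changing $h$ and every $h_{\mathcal B}$ by at most $\eta$, so that the coefficients of $y_1$ in any two coordinates of $w$ differ by at least $2^{-O(L)}$. By binary search it then suffices to solve $O(L)$ instances of the following problem.

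**Level problem.** Given $\lambda$ with $|\lambda-h(0)|\le 2^{O(L)}$, find either $y$ with $h(y)\le\lambda+2\eta$, or $\mathcal B$ with $\min_Q h_{\mathcal B}>\lambda-\eta$.

We maintain a growing set $\mathcal B$ and the localization set
$$K=\{y\in Q: h_{\mathcal B}(y)\le\lambda\}.$$
As long as $\min_Q h_{\mathcal B}\le\lambda-\eta$, the set $K$ contains a cube of side $2^{-O(L)}$. Cutting at the centroid of $K$ therefore solves the level problem with $O(mL)$ greedy runs. This is good enough when $n$ is bounded or $L>n^{1/4}$, so we assume that $n$ is large and $L\le n^{1/4}$. We set

$$\rho=\min(m^{2/5},n^{2/13}),\qquad k=\lceil n/\rho\rceil,\qquad N=\lceil\log_2 n\rceil .$$

An *arc* of a base $W$ is a pair $(e,b)$ with $e\notin W$ and $b\in W$ such that $W-b+e$ is a base. We use the following standard facts [5, 15, 17].

**(M1)** For bases $W$ and $B$, the arcs of $W$ contain a perfect matching between $B\setminus W$ and $W\setminus B$. Conversely, a set $B$ for which there is exactly one such matching is a base.

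**(M2)** An element $e\notin W$ has an arc into $T\subseteq W$ if and only if $r((W\setminus T)+e)>|W\setminus T|$. Hence such an arc can be found with $O(\log n)$ queries.

**(M3)** The greedy base of a linear order contains $r(S)$ elements of each initial segment $S$. If one element is inserted into the order, or moved within it, the greedy base changes by at most one exchange. This exchange can be found with $O(\log n)$ queries.

We also use three facts about a real log-concave random variable $Z$ with mean $z$ and standard deviation $\sigma>0$ [13, Section 5]:

- $\Pr(Z<z)\ge 1/e$;
- the density of $Z$ is at most $1/\sigma$;
- $\Pr(Z-z>t\sigma)\le e^{1-t}$, and therefore $\mathrm E\,e^{(Z-z)/2\sigma}\le e^2$.

### 2.2. A center for the localization set

For a convex body $K$, the entropic barrier [4] is
$$\phi_K(y)=\sup_\theta\Big[\theta y-\log\int_K e^{\theta u}\,du\Big].$$
It is convex and lower semicontinuous, smooth in the interior of $K$, and infinite elsewhere. At an interior point $y$ the supremum is attained at $\theta=\nabla\phi_K(y)$. The probability measure on $K$ with density proportional to $e^{\theta u}$ then has mean $y$.

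We add to this barrier a term that resists changes in the differences $w_i-w_j$. For a bounded random variable $Y$ with distribution function $F$, let

$$d=\int F(1-F),\qquad \kappa=\int F(1-F)(2F-1).$$

These are the second and third L-moments of $Y$ [9]. If $Y'$ is an independent copy of $Y$, then $d=\frac12\mathrm E|Y-Y'|$. With $\alpha=1/(6N)$, put

$$D^\pm=d\pm\alpha\kappa,\qquad p=\tfrac12\log D^++\tfrac12\log D^- .$$

The integrands of $D^\pm$ are cubics in $F$ whose second derivatives are at most $-1$ on $[0,1]$. So $d$, $D^\pm$ and $p$ are concave functions of the distribution. Since $|\kappa|\le d$,

$$(1-\alpha^2)d\le e^p\le d. \tag{2}$$

Let $\mu$ be a probability measure on $K$ with mean $\bar y(\mu)$. Let $d_{ij}(\mu)$ and $p_{ij}(\mu)$ be the above quantities for $Y=w_i(y)-w_j(y)$, where $y$ has law $\mu$. Then $d_{ij}\le1$, and $d$ is symmetric and satisfies the triangle inequality.

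For each $i$, sort the elements $j\ne i$ by increasing $p_{ij}(\mu)$, and let $\mathrm{pos}_i(j)\in\{1,\dots,n-1\}$ be the position of $j$. Define

$$\Phi(\mu)=\sum_i\sum_{j\ne i}\frac{p_{ij}(\mu)}{\mathrm{pos}_i(j)} .$$

The sorted positions minimize this sum over all choices of positions. Hence $\Phi$ is a minimum of concave functions and is concave. The *potential* of $K$ is

$$V(K)=\min_\mu\Big[\phi_K(\bar y(\mu))-\frac mn\Phi(\mu)\Big]. \tag{3}$$

The minimum exists by weak compactness and lower semicontinuity. We set $V(K)=\infty$ if $K$ has no interior. Fix a minimizer $\mu_K$ and call its mean $y_K$ the *center* of $K$. Let $\nu_K$ be the measure with exponential density on $K$ and mean $y_K$.

The potential does not decrease when $K$ shrinks. It is at least $-m$, because $\phi_K\ge-\log\operatorname{vol}K$ and $\Phi\le0$. If $K$ contains a cube of side $2^{-O(L)}$, the uniform measure on that cube has $\phi_K(\bar y)=O(mL)$ and $d_{ij}\ge2^{-O(L)}$. So there is a number $V^*=O(mL^2)$ such that

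$$V(K)>V^*\quad\text{implies}\quad \min_Q h_{\mathcal B}>\lambda-\eta. \tag{4}$$

Now let $K'\subseteq K$ be a convex body, and let $\theta=\nabla\phi_K(y_K)$. Moving from the minimizer $\mu_K$ towards $\mu_{K'}$ cannot decrease the objective in (3). By concavity of $\Phi$, this gives
$$\theta(y_{K'}-y_K)\ge\frac mn\big(\Phi(\mu_{K'})-\Phi(\mu_K)\big).$$
For any vector $v$, we bound $\phi_{K'}(y_{K'})$ from below by using $\theta+v$ in its definition. We obtain

$$\begin{aligned}V(K')-V(K)&\ge\phi_{K'}(y_{K'})-\phi_K(y_K)-\theta(y_{K'}-y_K)\\ &\ge-\log\int_{K'}e^{v(u-y_{K'})}\,d\nu_K(u).\end{aligned}\tag{5}$$

With $v=0$, the increase in potential is at least $-\log\nu_K(K')$.

Next let $\ell$ be a nonconstant affine function with standard deviation $\sigma$ under $\nu_K$. With $v=\nabla\ell/2\sigma$, inequality (5) gives
$$\ell(y_{K'})\le\ell(y_K)+2\sigma\,(V(K')-V(K)+2).$$
If $\nu_K(\ell<0)<1/10$, then $\ell(y_K)\ge\sigma/4$, since otherwise $\nu_K(\ell<0)\ge 1/e-1/4>1/10$. Constant functions being trivial, we have proved the following.

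**Lemma 1.** *Let $K'\subseteq K$ be convex bodies and let $\ell$ be affine.*

(a) *If $\ell\ge0$ on $K'$ and $\nu_K(\ell<0)\ge1/10$, then $V(K')\ge V(K)+1/10$.*

(b) *If $\nu_K(\ell<0)<1/10$, then $\ell(y_K)\ge0$ and $\ell(y_{K'})\le\big(17+8(V(K')-V(K))\big)\,\ell(y_K)$.* □

### 2.3. Stability of the center

We show next that a moderate increase in potential leaves most differences of weights almost unchanged.

We begin with a single random variable. Let $F_0,F_1$ be distributions with $d_0,d_1>0$. Put $F=(F_0+F_1)/2$ and $\delta=(F_1-F_0)/2$, and let
$$J=p(F)-\tfrac12p(F_0)-\tfrac12p(F_1)\ge0.$$
For each sign we have

$$\tfrac12(D^\pm_0+D^\pm_1)+\tfrac12\int\delta^2\le D^\pm(F)\le e^{2J}\sqrt{D^\pm_0D^\pm_1}.$$

For $J\le1$ it follows that $D_1^\pm=(1+O(\sqrt J))D_0^\pm$, that $d(F)=O(d_0)$, and that $\int\delta^2=O(Jd_0)$. In particular $d_1=(1+O(\sqrt J))d_0$ and $|\kappa_1-\kappa_0|=O(\sqrt J\,d_0/\alpha)$. Expanding the cubic that defines $\kappa$ gives

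$$\int\delta=6\int F(1-F)\delta-2\int\delta^3-\tfrac12(\kappa_1-\kappa_0).$$

By the Cauchy–Schwarz inequality, the right side is $O(\sqrt J\,d_0/\alpha)$. The means of $F_0$ and $F_1$ differ by $2|\int\delta|$. Consequently, for $\zeta=10^{-6}N^{-3}$ there is a number $J_0=\Omega(N^{-8})$ such that $J\le J_0$ implies

$$\tfrac12\le d_1/d_0\le2,\qquad |\text{difference of the means}|\le\zeta\min(d_0,d_1). \tag{6}$$

Now let $K\subseteq\hat K$ with $V(K)\le V(\hat K)+\beta$. Put $\mu_t=(1-t)\mu_{\hat K}+t\mu_K$ and $d^t=d(\mu_t)$. Let $\hat c=w(y_{\hat K})$ and $c=w(y_K)$, and define
$$a_{ij}=|(c_i-c_j)-(\hat c_i-\hat c_j)|,\qquad \Gamma=d^0+d^1+a.$$
Both $a$ and $\Gamma$ satisfy the triangle inequality.

Let $Y_0,Y_1$ be independent copies of $w_i-w_j$ under $\mu_0,\mu_1$. Then $\mathrm E|Y_0-Y_1|\le2d^0_{ij}+a_{ij}+2d^1_{ij}\le2\Gamma_{ij}$. Expanding the mixture gives

$$d^t\le\Gamma,\qquad d^t\le d^0+2t\Gamma,\qquad d^t\le d^1+2(1-t)\Gamma. \tag{7}$$

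Call a pair $(i,j)$ *good* if the laws of $Y_0$ and $Y_1$ have $J\le J_0$, or if $i=j$. Call it *bad* otherwise. By (6) and the concavity of $d$, a good pair satisfies

$$\Gamma_{ij}\le4d^t_{ij},\qquad a_{ij}\le\zeta d^t_{ij}\qquad\text{for all }t\in[0,1]. \tag{8}$$

Let $t_0=1/(144N)$, take $t\in\{t_0,1-t_0\}$, and use the positions determined by $\mu_t$. Since $\mu_0$ is optimal for $\hat K$, the function $\phi_{\hat K}$ is convex, and $\phi_{\hat K}\le\phi_K$, we have
$$\Phi(\mu_t)-(1-t)\Phi(\mu_0)-t\Phi(\mu_1)\le\beta n/m .$$
Using the positions of $\mu_t$ in $\Phi(\mu_0)$ and $\Phi(\mu_1)$ can only decrease the left side. After this substitution, each pair contributes
$$p_{ij}(\mu_t)-(1-t)p_{ij}(\mu_0)-tp_{ij}(\mu_1)$$
divided by its position. This expression is concave in $t$ and vanishes at $0$ and $1$. It is therefore nonnegative, and at least $2t_0J_0$ for a bad pair. Hence

$$\sum_i\ \sum_{j:\,(i,j)\text{ bad}}\frac1{\mathrm{pos}_i(j)}\le\frac{\beta n}{2mt_0J_0}.$$

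Let $X$ be the set of elements $i$ whose inner sum is at least $1/4$ for one of the two values of $t$. Then $|X|=O(\beta N^9n/m)$.

We claim that any distinct $i,j\notin X$ are joined by a short path of good pairs. Fix one of the two values of $t$ and measure distances by $d^t$. Let
$$r_0=d^t_{ij},\qquad r_{u+1}=(r_u+2r_0)/(1-\alpha^2),$$
and let $S_u$ be the set of elements within distance $r_u$ of $i$. For some $u<N$ we have $|S_{u+1}|\le2|S_u|$, and $r_u\le4Nr_0$.

Let $l\in S_u$. By (2), every element that precedes $l$ in the list of $i$ or of $j$ lies in $S_{u+1}$. So the position of $l$ in either list is at most $2|S_u|$. It follows that fewer than half the elements of $S_u$ form a bad pair with $i$, and likewise for $j$. Some $l\in S_u$ is thus good for both, and $d^t_{il}+d^t_{lj}\le9Nd^t_{ij}$.

By (8) and the triangle inequality,
$$\Gamma_{ij}\le36Nd^t_{ij},\qquad a_{ij}\le9N\zeta d^t_{ij}.$$
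Combining the first inequality with (7), for both values of $t$, gives $\Gamma_{ij}\le72N\min(d^0_{ij},d^1_{ij})$. Therefore $d^1_{ij}\ge d^0_{ij}/(72N)$ and $a_{ij}\le648N^2\zeta d^0_{ij}$. We state the outcome.

**Lemma 2.** *Let $g=d(\mu_{\hat K})/(288N)$. If $K\subseteq\hat K$ and $V(K)\le V(\hat K)+\beta$, then there is a set $X_K$ of $O(\beta N^9n/m)$ elements such that, for all $i,j\notin X_K$,*

$$|(c_i-c_j)-(\hat c_i-\hat c_j)|\le g_{ij},\qquad d_{ij}(\mu_K)\ge4g_{ij}.\qquad\square$$

From now on we fix $\beta=\Omega(m/(\rho N^9))$ so that $|X_K|\le k$. Given a reference set $\hat K$, we call $K$ *admissible* if it satisfies the hypothesis of Lemma 2.

### 2.4. Certificates that locate the improving exchanges

Fix $\hat K$. A *certificate* for a base $W$, of accuracy $\Delta$ and size $R$, is a pair of sets $X_0,A\subseteq E$ with $|X_0|\le2k$. It must satisfy the following for every admissible $K$, where $c=w(y_K)$.

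(i) If $(e,b)$ is an arc of $W$ with $e,b\notin X_0\cup X_K$ and $c_e-c_b\ge\Delta$, then $e\in A$.

(ii) The numbers $\lfloor c_e/\Delta\rfloor$, for $e\in A\setminus X_K$, take at most $R$ distinct values.

Every base has a *trivial* certificate of accuracy 1 and size 3, namely $X_0=\emptyset$ and $A=E$. We now construct more accurate ones.

Define the metric $\omega_{ij}=|\hat c_i-\hat c_j|+g_{ij}\le3$. By Lemma 2, $|c_i-c_j|\le\omega_{ij}$ for $i,j\notin X_K$. Call a pair $(e,b)$ *near* if
$$\hat c_e-\hat c_b\ge-g_{eb}\quad\text{and}\quad\omega_{eb}\ge\Delta.$$
Its *scale* is the least power of two that is at least $\omega_{eb}$. Every arc considered in (i) is near.

We build a matching of near arcs of $W$ greedily, taking the scales in decreasing order. At each scale we use (M2) to look, for each unmatched $e\notin W$ in turn, for a near arc of that scale to an unmatched $b$. If $\Delta\ge2^{-O(L)}$, this takes $\tilde O(n)$ queries. The matching has the following property:

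$$\text{every near arc shares an endpoint with a matched arc of at least its scale.} \tag{9}$$

Write a matched arc as $a=(e_a,b_a)$ and its scale as $\sigma_a$. Call a family of matched arcs *separated* if $\omega(e_a,e_{a'})>3\max(\sigma_a,\sigma_{a'})$ for all distinct members $a,a'$.

*Performing all the exchanges of a separated family yields a base.* To see this, order the family by decreasing $\hat c_{e_a}$. Let $a$ precede $a'$, and put $\sigma=\max(\sigma_a,\sigma_{a'})$. Then
$$\omega(e_a,b_{a'})>2\sigma,\qquad \hat c_{e_a}-\hat c_{b_{a'}}\ge-\sigma.$$
If the last difference is negative, then $g(e_a,b_{a'})>\sigma$. In either case $(e_a,b_{a'})$ is near and has scale greater than $\sigma$. Both of its endpoints are matched at scales at most $\sigma$, so by (9) it is not an arc. The arcs among the endpoints of the family thus form a triangular pattern, and (M1) applies.

Let $\mathcal B'$ be the set of bases obtained from all separated families, including the empty one. Suppose that $\mathcal B'$ has been added to $\mathcal B$ and that the resulting localization set $K_1$ is admissible. Let $X_0$ consist of the elements of $X_{K_1}$ and their partners in the matching. Scan the matched arcs that avoid $X_0$ by decreasing scale, and select greedily a maximal separated family $\mathcal F$. Put

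$$A=\{e:\ \omega(e,e_a)\le5\sigma_a\text{ for some }a\in\mathcal F\}.$$

Consider an arc $(e,b)$ as in (i). By (9) it meets a matched arc $a$ of at least its scale. This arc avoids $X_0$, and $\omega(e,e_a)\le2\sigma_a$. Some $a'\in\mathcal F$ has $\sigma_{a'}\ge\sigma_a$ and $\omega(e_a,e_{a'})\le3\sigma_{a'}$. Hence $e\in A$, which proves (i).

For (ii), consider the elements outside $X_K$ that one arc $a\in\mathcal F$ contributes to $A$. Their weights $c_e$ lie in an interval of length $10\sigma_a$. Since $\sigma_a\ge\Delta$, property (ii) holds with $R=12\sum_{a\in\mathcal F}\sigma_a/\Delta$.

It remains to bound this sum. Subfamilies of $\mathcal F$ are separated, so every $y\in K_1$ satisfies

$$w(y)(W)+\psi(y)+\sum_{(e,b)\in\mathcal F}\big(w_e(y)-w_b(y)\big)_+\le\lambda. \tag{10}$$

For $(e,b)\in\mathcal F$, let $Y=w_e-w_b$ under $\mu_{K_1}$. By Lemma 2 and nearness,
$$\mathrm E|Y|\ge d_{eb}(\mu_{K_1})\ge4g_{eb},\qquad \mathrm EY\ge|\hat c_e-\hat c_b|-3g_{eb}.$$
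So $\mathrm EY_+=\frac12(\mathrm E|Y|+\mathrm EY)\ge\omega_{eb}/2$, which is at least a quarter of the scale of $(e,b)$. Taking expectations in (10) and using the convexity of $\psi$, we get
$$\sum_{a\in\mathcal F}\sigma_a\le4U_W(y_{K_1}),\qquad\text{where } U_W(y)=\lambda-w(y)(W)-\psi(y).$$

**Lemma 3.** *Given a base $W$ and $\Delta\in[2^{-O(L)},1]$, one can find with $\tilde O(n)$ queries a set $\mathcal B'$ of bases with the following property. If adding $\mathcal B'$ to $\mathcal B$ produces an admissible set $K_1$, then one obtains, without further queries, a certificate for $W$ of accuracy $\Delta$ and size at most $48\,U_W(y_{K_1})/\Delta$.* □

### 2.5. Searching near a base

Let $K$ be admissible and let $c=w(y_K)$. Let $B^0$ and $W$ be bases with $|W\setminus B^0|\le2k$. Suppose that $W$ has a certificate $(X_0,A)$ of size $R$ whose accuracy $\Delta\in[2^{-O(L)},1]$ is a power of two. We look for a nearly heaviest base within $2k$ exchanges of $B^0$.

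Round $c$ to multiples of $\Delta$, upwards on $B^0$ and downwards elsewhere. Subtract a penalty from each element outside $B^0$, and call the resulting weights $z$. Order the elements by decreasing $z$, breaking ties first in favor of $B^0$ and then by index.

The penalties start at zero. They are raised by $\Delta$, one element at a time in cyclic order, until all equal 2. Let $G_t$ be the greedy base after $t$ raises. The last of these bases is $B^0$. By (M3), the number $|G_t\setminus B^0|$ changes by at most one per raise.

We first show how, for a given $t$, either to compute $G_t$ or to prove that $|G_t\setminus B^0|>2k$. Let
$$T=X_K\cup X_0\cup(W\triangle B^0),\qquad\text{so that } |T|\le7k.$$
Move $T\cap W$ to the front of the order and $T\setminus W$ to the end. Let $G'$ be the greedy base of the modified order.

Suppose that $e\in G'\setminus W$. Then $e$ precedes some $b$ such that $(e,b)$ is an arc of $W$. Neither $e$ nor $b$ can be in $T$, so $e\notin B^0$ and $b\in B^0$. The tie-breaking rule gives $z_e\ge z_b+\Delta$, and hence $c_e\ge c_b+\Delta$. By (i), $e\in A\setminus X_K$.

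The penalties take at most two values. By (ii), the elements of $G'\setminus W$ therefore have their weights $z_e$ in a known set of at most $2R$ values. For each such value, the elements outside $B^0\cup T$ that have it are consecutive in the modified order, and none is in $W$. The ranks of $O(R)$ initial segments thus determine $|G'\setminus W|$.

If this number exceeds $9k$, then $|G_t\setminus B^0|>2k$, because $G'$ and $G_t$ differ by at most $|T|$ exchanges. Otherwise we locate the elements of $G'\setminus W$ by binary search and insert them into $W$ one at a time, which yields $G'$. We then return the elements of $T$ to their places one at a time, which yields $G_t$. By (M3), the whole test costs $O(R+k\log n)$ queries.

If $|G_0\setminus B^0|\le2k$, take $\tilde B=G_0$. Otherwise a binary search with $O(L)$ tests finds a $t$ with $|G_t\setminus B^0|=2k$, and we take $\tilde B=G_t$. Let $\gamma_0$ be the smallest penalty at the chosen index. In both cases $\gamma_0|\tilde B\setminus B^0|=2k\gamma_0$.

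The base $\tilde B$ maximizes $z$, and the coordinates of $z-(c-\gamma_0\mathbf 1_{E\setminus B^0})$ lie in $[-2\Delta,\Delta]$. A base $B$ with $j=|B\setminus B^0|$ has $|B\setminus\tilde B|\le j+2k$. Therefore

$$c(B)-\gamma_0j\le c(\tilde B)-2k\gamma_0+3\Delta(j+2k).$$

With $\gamma=\gamma_0+3\Delta$ we obtain the following.

**Lemma 4.** *Under the assumptions of this subsection, $\tilde O(R+k)$ queries yield a base $\tilde B$ with $|\tilde B\setminus B^0|\le2k$ and a number $\gamma\in(0,5]$ such that every base $B$ satisfies*

$$c(B)\le c(\tilde B)+12k\Delta+\gamma\,(|B\setminus B^0|-2k).\qquad\square$$

### 2.6. Descent when there is no nearby cut

Let $y_0\in Q$ and $\tau\ge2^{-O(L)}$ satisfy

$$h(y_0)>\lambda+\eta+3n\tau. \tag{11}$$

Draw $s=\lceil CL^2(1+\rho^4m/n)\rceil$ independent vectors $\xi^1,\dots,\xi^s$ uniformly from $[-\tau,\tau]^E$, where $C$ is a large constant. Let $B_j$ be the greedy base for $v^j=w(y_0)+\xi^j$, and put

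$$H_j(y)=f(w(y)+\xi^j)+\psi(y),\qquad H(y)=\mathrm E\,H_j(y).$$

Then $|H_j-h|\le n\tau$ and $h\le H\le h+n\tau$. We say that sample $j$ *passes* at $y$ if, for some $\gamma\in(0,5]$ and all bases $B$,

$$w(y)(B)+\psi(y)\le\lambda+\eta+\gamma\,(|B\setminus B_j|-2k). \tag{12}$$

We show that if most samples pass at $y$, then $H$ decreases substantially on the segment $y_\theta=(1-\theta)y_0+\theta y$.

Put $\delta=k\tau/2n$. Call $e\notin B_j$ *fragile* if some arc $(e,b)$ of $B_j$ has $v^j_b-v^j_e<\delta$. Given the other coordinates of $\xi^j$, this happens only when $v^j_e$ is within $\delta$ below the value at which $e$ enters the greedy base. The probability of this is at most $\delta/2\tau$, so the expected number of fragile elements is at most $k/4$.

Call a sample *sharp* if it has at most $k$ fragile elements. Each sample is sharp with probability at least $3/4$. By (M1), a sharp sample satisfies

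$$v^j(B)\le v^j(B_j)-\delta\,(|B\setminus B_j|-k)_+\quad\text{for all bases }B. \tag{13}$$

Let sample $j$ be sharp and pass at $y$. Write
$$w(y_\theta)+\xi^j=(1-\theta)v^j+\theta(w(y)+\xi^j).$$
By (11), $H_j(y_0)\ge\lambda+\eta+2n\tau$. Together with (12), (13) and the convexity of $\psi$, this gives, for $\theta\le1/2$,

$$H_j(y_\theta)-H_j(y_0)\le-\theta n\tau+\max_{i\ge0}\Big[\theta\gamma(i-2k)-\frac\delta2(i-k)_+\Big].$$

If $\gamma\le\delta$, take $\theta=1/2$, and the right side is at most $-n\tau/2$. Otherwise take the power of two with $\delta/4<\theta\gamma\le\delta/2$, and the right side is at most $-\theta\gamma k$. In both cases

$$H_j(y_\theta)\le H_j(y_0)-D,\qquad D=\frac{\delta k}4\ge\frac{n\tau}{8\rho^2}. \tag{14}$$

Here $\theta$ lies in a fixed set $\Theta$ consisting of $0$ and $O(L)$ powers of two.

The point $y$ will depend on the samples, so we need to compare $H_j$ with $H$ uniformly. Let $Z_j=H_j-H$. Changing one coordinate of $\xi^j$ changes $Z_j(u)$ by at most $2\tau$. McDiarmid's inequality [14] gives
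$$\Pr(|Z_j(u)|\ge x)\le2e^{-x^2/2n\tau^2},$$
and hence $\mathrm E\exp(Z_j(u)^2/6n\tau^2)\le2$. Apply Markov's inequality to the product over $j$, and take a union bound over a grid of $2^{O(mL)}$ points of $Q$. Since each $Z_j$ is $2n$-Lipschitz, we obtain

$$\sum_jZ_j(u)^2=O\big(n\tau^2(s+mL)\big)\quad\text{for all }u\in Q. \tag{15}$$

For any prescribed constant $C_0$, with probability at least $1-2^{-C_0L}$ the bound (15) holds and at least $2s/3$ samples are sharp. Assume this event. Since $\rho^4L=o(n)$, our choice of $s$ gives

$$\sum_{\theta\in\Theta}\sum_jZ_j(y_\theta)^2\le sD^2/192\quad\text{for every }y\in Q.$$

Suppose that at least $2s/3$ samples pass at $y$. At least $s/3$ of them are sharp, and one of these has $|Z_j(y_\theta)|\le D/8$ for all $\theta\in\Theta$. By (14), some $\theta\in\Theta$ has $H(y_\theta)\le H(y_0)-3D/4$. Moreover, the average of the $H_j$ is within $D/8$ of $H$ at every $y_\theta$ with $\theta\in\Theta$. We evaluate this average at these points by the greedy algorithm and choose the best one.

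**Lemma 5.** *Assume (11). With probability at least $1-2^{-C_0L}$ the samples have the following property. Given any $y\in Q$ at which at least two thirds of them pass, $\tilde O(sn)$ queries yield a point $y'$ with $H(y')\le H(y_0)-n\tau/(16\rho^2)$.* □

### 2.7. Summary of the algorithm

Each sample $j$ carries a base $W_j$ with $|W_j\setminus B_j|\le2k$ and a certificate for $W_j$ of accuracy $\Delta_j$. To *reset* a sample is to put $W_j=B_j$ and $\Delta_j=1$, with the trivial certificate. The algorithm for the level problem is as follows.

*Step 0.* Set $\mathcal B=\emptyset$, $K=\hat K=Q$, $y_0=0$ and $\tau=\max(1,(h(0)-\lambda)/6n)$.

*Step 1.* Evaluate $h(y_0)$. If $h(y_0)\le\lambda+2\eta$, return $y_0$. Otherwise halve $\tau$ until (11) holds. Draw new samples, compute their bases $B_j$, and reset them.

*Step 2.* Choose $\lceil CL\rceil$ indices $j$ independently and uniformly. For each of them, apply Lemma 4 with $B^0=B_j$ and $W=W_j$, and test whether the resulting base satisfies

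$$U_{\tilde B}(y_K)\ge12k\Delta_j-\eta. \tag{16}$$

If every test succeeds, replace $y_0$ by the point computed in Lemma 5 for $y=y_K$, and go to Step 1. We call this a *descent*.

*Step 3.* Take an index $j$ and base $\tilde B$ for which (16) failed. Let $\ell\ge U_{\tilde B}$ be an affine function that agrees with the concave function $U_{\tilde B}$ at $y_K$.

- If $\nu_K(\ell<0)\ge1/10$, add $\tilde B$ to $\mathcal B$. We call this a *cut*.
- Otherwise apply Lemma 3 to $\tilde B$ with accuracy $\Delta_j/2$, and add $\mathcal B'$ to $\mathcal B$. We call this a *refinement*.

*Step 4.* Update $K$ and perform the first of the following actions that applies, if any.

- If $V(K)>V^*$, return $\mathcal B$.
- If $K$ is not admissible, put $\hat K=K$ and reset all samples.
- If Step 3 was a refinement that raised $V$ by at most $\sqrt\rho$, put $W_j=\tilde B$, halve $\Delta_j$, and install the new certificate.

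Then go to Step 2.

By (4), any answer that the algorithm returns is correct. To count the queries we make four observations.

**Certificates stay small.** In a refinement, Lemma 1(b) gives
$$0\le\ell(y_K)<12k\Delta_j-\eta.$$
Hence $\Delta_j>\eta/12k$, so a sample receives $O(L)$ certificates between resets. If the new certificate is installed, Lemma 1(b) also shows that $U_{\tilde B}\le25\sqrt\rho\cdot12k\Delta_j$ at the new center. By Lemma 3, the size of the certificate is $O(k\sqrt\rho)$. The tests in one execution of Step 2 therefore cost $\tilde O(n/\sqrt\rho)$ queries.

**The potential limits three kinds of events.** It is nondecreasing and lies between $-m$ and $V^*=\tilde O(m)$ until the algorithm stops. By Lemma 1(a) there are $\tilde O(m)$ cuts. There are $\tilde O(m/\sqrt\rho)$ refinements that raise $V$ by more than $\sqrt\rho$. The reference set $\hat K$ changes $\tilde O(m/\beta)=\tilde O(\rho)$ times.

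**There are few descents.** By Lemma 4, inequality (16) implies that sample $j$ passes at $y_K$. If fewer than two thirds of the samples pass, all the tests in Step 2 succeed with probability at most $(2/3)^{CL}$. Suppose that this never happens and that the event of Lemma 5 always holds. When a value of $\tau$ is first used, $H(y_0)\le\lambda+\eta+7n\tau$. While it remains in use, $H(y_0)>\lambda+\eta$. So there are $O(\rho^2)$ descents for each value. Since $\tau\ge\eta/6n$, there are $O(L)$ values.

**Few certificates are installed.** After the start, samples are reset only at a descent or a change of $\hat K$. Thus $\tilde O(s\rho^2)$ certificates are installed in all.

Table 1 collects these counts. The cost of each event includes the execution of Step 2 that precedes it, and the cost of a descent includes Step 1.

**Table 1.** Query counts, up to powers of $L$

| Event | Number | Queries per event |
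|---|---|---|
| Cut | $m$ | $n/\sqrt\rho$ |
| Refinement, not installed | $m/\sqrt\rho+\rho$ | $n$ |
| Refinement, installed | $s\rho^2$ | $n$ |
| Descent | $\rho^2$ | $sn$ |

The total is
$$\tilde O\big(mn/\sqrt\rho+\rho^2n+\rho^6m\big)=\tilde O\big(nm^{4/5}+mn^{12/13}\big).$$
The number of events in Table 1 is $2^{O(L)}$. For large enough $C_0$ and $C$, a union bound shows that the algorithm stops within this budget with probability at least $1/2$. We restart it whenever the budget is exceeded. Together with the binary search of Section 2.1, this proves our main result.

**Theorem 1.** *For problem (D), with $1\le m\le n$ and unrestricted computation between queries, there is a randomized algorithm that finds a point $y$ and a set $\mathcal B$ of bases satisfying (1). Its answer is always correct, and its expected number of rank queries is*
$$(nm^{4/5}+mn^{12/13})\,L^{O(1)}.\qquad\square$$

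## 3. Applications

In this section $P(M)$ denotes the convex hull of the bases of $M$. All bounds are expected numbers of rank queries in the model of Theorem 1, with $L\ge\max(2,\log_2 n)$.

### 3.1. Matroids with side constraints

Consider the problem

$$z^*=\text{Max } ux\quad\text{subject to } Ax\le b,\ x\in P(M).$$

We assume that it is feasible, that $A$ has $m\le n$ rows, and that all the data are at most $2^L$ in absolute value. Let $G=3n4^L$. By the minimax theorem,

$$\min_{\pi\in[0,G]^m}\big[f(u-\pi A)+\pi b\big]=\max_{x\in P(M)}\Big[ux-G\sum_i(Ax-b)_{i,+}\Big].$$

After scaling, the left side is an instance of (D) with precision parameter $O(L)$. The same identity holds when only the bases of $\mathcal B$ are used on both sides. So (1) yields multipliers $\pi$ and a convex combination $x$ of known bases such that

$$ux-G\sum_i(Ax-b)_{i,+}\ge f(u-\pi A)+\pi b-2^{-L}\ge z^*-2^{-L}.$$

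It follows that $ux\ge z^*-2^{-L}$, and that the total violation of the side constraints is at most $(2n2^L+1)/G\le2^{-L}$. If some optimal multipliers are bounded by $G$, then the Lagrangean bound given by $\pi$ is within $2^{-L}$ of $z^*$.

The number of queries is $\tilde O(nm^{4/5}+mn^{12/13})$, against $\tilde O(nm)$ for the method of [2]. For $m\le n^{5/13}$, it is the cost of $\tilde O(m^{4/5})$ greedy runs of $n$ queries each.

### 3.2. Concave objectives and many side constraints

Let $\varphi$ be a known concave function on $[0,1]^E$ that is $G$-Lipschitz in the $\ell_1$ norm, where $G\le2^L$. Put
$$\psi(w)=\max_{x'\in[0,1]^E}[\varphi(x')-wx'].$$
Then

$$\min_{w\in[-G,G]^E}[f(w)+\psi(w)]=\max_{x\in P(M),\ x'\in[0,1]^E}\big[\varphi(x')-G\|x-x'\|_1\big]=\max_{x\in P(M)}\varphi(x).$$

Again the identity remains valid for the convex hull of any set of bases. Theorem 1 with $m=n$ therefore finds a point of $P(M)$ that maximizes $\varphi$ to within $2^{-L}$, using $\tilde O(n^{25/13})$ queries. Taking $\varphi$ to be the penalized objective of Section 3.1 gives the same bound for up to $2^L$ side constraints.

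### 3.3. The intersection of several matroids

Let $M_1,\dots,M_q$ be matroids on $E$, where $q$ is fixed, and let $0\le u_e\le2^L$. The LP relaxation of the weighted intersection problem is

$$\text{Max } ux\quad\text{subject to } x\ge0,\quad x(S)\le r_i(S)\quad(S\subseteq E,\ i=1,\dots,q).$$

A nonnegative vector is feasible exactly when it is dominated by a point $x^i\in P(M_i)$ for every $i$. The problem is thus equivalent to maximizing the concave function
$$\sum_eu_e\min_ix^i_e$$
over the base polytope of the direct sum of the $M_i$. A rank query to the direct sum costs $q$ rank queries.

By Section 3.2, we obtain with $\tilde O(n^{25/13})$ queries a vector $x=\min_ix^i$ that is exactly feasible and whose value is within $2^{-L}$ of the optimum. For $q\ge3$ and ranks proportional to $n$, the methods of [2, 6, 11] make $\tilde O(n^2)$ queries.

## 4. Concluding remarks

When the subproblem of a Lagrangean relaxation is a matroid, the dual can be solved to inverse polynomial accuracy with polynomially fewer rank queries, in the worst case, than one greedy run per multiplier. Three questions remain.

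The first is whether the saving can be achieved in polynomial time. Our center is defined by an optimization over measures, and a refinement may add exponentially many bases to $\mathcal B$.

The second is whether it extends to polymatroids with real-valued rank functions. Our proof uses the discreteness of exchanges throughout, and such an extension would include weakly polynomial submodular function minimization.

The third is the true exponent. We have no reason to think that $25/13$ is optimal.
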